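# Separating Multi-Task Learning from Meta-Learning: The Exponential Value of Persistent Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) keeps one head for every training task. Episodic meta-learning fits a head to a few examples and then discards it. Wang, Zhao and Li (2021) observed that the two share an objective, related their predictions in the kernel regime, and measured that MTL trains faster. We prove that once features are learned, the gap in training time can be exponential.

We construct task distributions on which gradient descent on the MTL objective, with a residual ReLU network and the squared loss, reaches 96% one-shot accuracy on unseen tasks in polynomial time. Given episodes from the same training tasks, every statistical query meta-learner needs exponentially many queries, or exponential precision, to exceed 51%. If learning parity with noise is hard, no polynomial-time episodic learner exceeds 51%. The separation follows from a general theorem: any labelled dataset can be planted in a task distribution so that MTL trains on it while episodes reveal almost nothing about its labels. We also prove a converse. Episodes of $2T$ examples reproduce $T$ steps of MTL, and under the same hardness assumption the exponent of $T$ cannot be lowered.

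## 1 Introduction

There are two common ways to prepare a network for few-shot learning. MTL trains a shared body together with one head per task, and fits a new head at test time. Gradient-based meta-learning (GBML), which includes MAML, ANIL and MetaOptNet (Finn et al., 2017; Raghu et al., 2020; Lee et al., 2019), trains on small episodes that imitate the test problem.

Wang, Zhao and Li (2021) connected the two. They noted that last-layer GBML and MTL solve one optimization problem by different methods, with GBML discarding its heads. They also bounded the difference between MTL and ANIL for wide ReLU and residual ReLU networks in the kernel regime. In their experiments MTL was competitive with MetaOptNet and up to 23 times faster, which they attributed to avoiding second-order bi-level optimization.

Differentiating through an inner loop costs at most a polynomial factor. If that were the only difference, the two approaches would learn the same things efficiently. But a stored head also accumulates information about its task over many episodes. This raises a more basic question:

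> *Can an episodic meta-learner, with polynomial overhead, always adapt as well as a network trained by MTL?*

We show that it cannot. The lower bound allows any architecture, inner loop and outer optimizer. The upper bound uses gradient descent on the usual multi-head objective. Our contributions are as follows.

- *A hidden curriculum for MTL.* Take any single-task training run that benefits from extra labelled examples. For bias-free pre-activation residual networks of any depth and width, we build a task distribution on which MTL reproduces this run, while episodes are almost independent of the extra labels (Theorem 1).
- *An exponential separation.* MTL reaches one-shot error $0.04$ in polynomial time on a problem where episodic learners have error at least $0.49$ (Theorem 2). The training tasks are i.i.d., both learners use the same ones, and the test task is unseen. A second separation holds for simultaneous gradient updates from every initialization (Theorem 3).
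- *When the gap closes.* For the squared loss, two examples per episode suffice if the tasks share an input distribution. In general $2T$ examples suffice to reproduce $T$ steps of MTL, and, if noisy parity is hard, $T^{1-c}$ do not for any $c>0$ (Proposition 1 and Corollary 1).

## 2 Related Work

**Multi-Task Learning versus Meta-Learning** Supervised pre-training is a strong few-shot baseline (Y. Tian et al., 2020). Besides Wang, Zhao and Li (2021), the closest work in motivation is that of Wang, Pontil and Ciliberto (2021). They bound a meta-learning loss by the pre-training loss, stress the value of labels that are consistent across episodes, and infer such labels by clustering. Aliakbarpour et al. (2024) relate the sample complexities of the two problems. For overparameterized linear models, Saunshi et al. (2021) and Yüksel et al. (2024) find advantages for episodic training with a data split. To our knowledge, no superpolynomial advantage of gradient-trained MTL over all episodic learners was known.

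**Computation with Many Tasks** Bairaktari et al. (2023) give algorithms and hardness results for MTL. Kong et al. (2020) and Diakonikolas et al. (2025) study how batch size affects mixed and list-decodable linear regression. Collins et al. (2024) prove that MTL learns features in two-layer ReLU networks, updating the heads before the body as we do.

**Techniques** Moment matching is a standard obstruction to learning a population from few samples per member (Rabani et al., 2014; K. Tian et al., 2017). Using anonymity to hide information goes back to Ishai et al. (2006). Learning parities from helpful inputs by layer-wise training follows Daniely and Malach (2020) and Abbe et al. (2023). Our query bound for parities adapts the standard Fourier argument (Kearns, 1998; Blum et al., 2003). The new ingredient is a channel that persistent heads read under gradient descent and that episodes cannot read, even when a finite random pool of tasks is reused.

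## 3 Preliminaries

### 3.1 Neural Network Architectures

A body $\phi_\theta:\mathbb R^d\to\mathbb R^d$ and a head $w\in\mathbb R^d$ predict $w\cdot\phi_\theta(x)$. We write $J_\theta(x)$ for the Jacobian of $\phi_\theta(x)$ in $\theta$, as computed by backpropagation. Theorem 1 uses one property of the body:

**(A)** There is a unit vector $v$ such that $\phi_\theta(\lambda v)=\lambda v$ and $J_\theta(\lambda v)=0$ for all $\lambda>0$ and all $\theta$.

This holds with $v=-e_1$ for every composition of bias-free pre-activation residual blocks (He et al., 2016),
$$x\mapsto x+V\,\mathrm{ReLU}\big(W\,\mathrm{ReLU}(x)\big).\tag{1}$$

### 3.2 Multi-Task Learning

A task is a distribution over examples $(x,y)$, and an *environment* is a distribution over tasks. The training tasks $D_1,\dots,D_N$ form the *pool*. Let $L_i(\theta,w)=\frac12\mathbb E_{D_i}(w\cdot\phi_\theta(x)-y)^2$. MTL starts from zero heads and iterates
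$$w_i^{t+1}=w_i^t-\eta\,\nabla_wL_i(\theta_t,w_i^t),\qquad 
\theta_{t+1}=\theta_t-H_t\,\frac1N\sum_i\nabla_\theta L_i(\theta_t,w_i^t).\tag{2}$$
The diagonal matrix $H_t$ holds the learning rates of the body.

A *$\tau$-run* of a gradient method is a trajectory in which each gradient may be perturbed by any vector of norm at most $\tau$. When per-example gradients are polynomially bounded, fresh minibatches of polynomial size give a $\tau$-run with high probability.

### 3.3 Episodic Meta-Learning

An *episode* consists of $K\ge2$ independent examples from $D_i$, where $i$ is uniform on $[N]$ and is not revealed. An *episodic learner* receives independent episodes and outputs an adaptation rule. This covers GBML with any inner loop, with or without a query-support split. It also covers metric-based and in-context meta-learning.

An *episodic statistical query (SQ) learner* instead chooses functions $q$ of a whole episode, with values in $[-1,1]$. It receives $\mathbb Eq$ up to an adversarial additive error called the tolerance. Each coordinate of a clipped meta-gradient is such a query.

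Write $\chi_s(z)=(-1)^{s\cdot z}$ for $s,z\in\{0,1\}^n$. The *LPN assumption* concerns uniform $s$ and samples $(z,\chi_s(z))$ with uniform $z$ and labels flipped with probability $0.01$. It says that no polynomial-time algorithm distinguishes these from uniformly labelled samples with non-negligible advantage.

### 3.4 Fine-Tuning for Test Task Adaptation

A test task is drawn afresh from the environment. An adaptation rule sees up to $K-1$ of its examples and a query input. Its *error* is the probability of failing to predict the sign of the query label.

MTL will need only one example $(x_1,y_1)$. One gradient step from a zero head gives the prediction
$$\operatorname{sign}\big(y_1\,\phi_\theta(x_1)\cdot\phi_\theta(x)\big).\tag{3}$$

## 4 Theoretical Analysis

### 4.1 A Taxonomy of Regimes

Whether episodes can replace $T$ steps of MTL depends on the loss, the inputs and the episode size.

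| Loss | Input distribution | Episode size | Outcome |
|---|---|---|---|
| Squared | Shared by all tasks | $2$ | Episodes reproduce MTL |
| Squared | Task-dependent | $2T$ | Episodes reproduce MTL |
| Squared | Task-dependent | $T^{1-c}$ | Superpolynomial gap under LPN |
| Squared | Task-dependent | Up to $n/4$ | Exponential SQ gap |
| Hinge, bounded weights | Shared by all tasks | Up to $n/4$ | Exponential SQ gap |

Here $n$ is the input dimension up to an additive constant.

### 4.2 Reproducing MTL from an Episodic Perspective

**Proposition 1.** *Let $\eta\le1$. Suppose that along every $\tau$-run of (2), all examples satisfy $|y|,\|\phi_\theta(x)\|,\|J_\theta(x)\|\le B$ and $\eta\|\phi_\theta(x)\|^2\le1$. Assume that either*

1. *$K\ge2T$, or*
2. *all tasks have the same input distribution.*

*Then an episodic SQ learner computes the body iterates of a $T$-step $\tau$-run of MTL. Its number of queries and its inverse tolerance are polynomial in $T$, $B$, $d$, $\dim\theta$ and $1/\tau$.*

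*Proof Sketch.* In the first case, the learner rebuilds the head inside each episode by replaying its history. In the second, each head is a linear functional of its task, so the body gradient depends only on pairs of examples. ∎

Replaying the whole history looks wasteful. We now show that episodes of nearly this size are necessary.

### 4.3 Separation Between MTL and Meta-Learning from a Computational Perspective

**Problem Setup** Fix a body satisfying (A), and put $f_\theta=v\cdot\phi_\theta$. Fix a *target* distribution $Q$, *hint* inputs $x_1,\dots,x_m$ with labels $h\in[-1,1]^m$, and a weight $\beta\in(0,1)$. Single-task training with hints minimizes
$$S_h(\theta)=\frac{1-\beta}2\,\mathbb E_Q(f_\theta(x)-y)^2+\frac\beta{2m}\sum_{j=1}^m(f_\theta(x_j)-h_j)^2.\tag{4}$$

**The Environment** Given $n$, $K$ and a scale $\Lambda$, set $M=10n^3$, $\kappa=1/M$ and $\alpha=1/(100K)$. A task of $\mathcal E(Q,h)$ has parameters $(\sigma,\xi,j,\psi)$. The signs $\sigma,\xi$ and the index $j\in[m]$ are independent and uniform. Given these, the angle $\psi\in[0,2\pi)$ has density
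$$1-\tfrac12h_j\,\xi\cos M\psi\tag{5}$$
relative to the uniform distribution. Put $u=\sin^2(\psi/2)$. An example from the task is $(x,\sigma y)$, where $(x,y)$ is drawn as follows.

| Kind | Probability | $(x,y)$ |
|---|---|---|
| Target | $(1-\alpha)(1-\beta)$ | A sample of $Q$ |
| Hint | $(1-\alpha)\beta$ | $(x_j,\ \xi Y)$ |
| Strong anchor | $\alpha u$ | $(\Lambda v,\ b\Lambda)$ |
| Weak anchor | $\alpha(1-u)$ | $(\kappa\Lambda v,\ 0)$ |

The numbers $b\in[1,2]$ and $Y\in(0,18M]$ depend only on $M$ and are defined in Appendix B.1. The labels $h$ enter only through (5).

**Training Dynamics** Consider $\tau$-runs of gradient descent on $S_h$, where $\tau\le1$, from an initial point $\theta_0$ with learning rates $H_0,\dots,H_{T_1-1}$. Let $B\ge18M$ bound $|y|$ under $Q$. Let it also bound $\|\phi_\theta(x)\|$ and $\|J_\theta(x)\|$ at target and hint inputs, for every $\theta$ that such a run visits. Choose
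$$\epsilon=\frac{\tau}{100mB^2},\quad T_0=\Big\lceil100KM^2\log\frac2\epsilon\Big\rceil,\quad T=T_0+T_1,\quad\Lambda^2\ge\frac{5TB^2}\epsilon.\tag{6}$$
We run MTL from $\theta_0$ with $\eta=\Lambda^{-2}$. The body has learning rate zero for $T_0$ warm-up steps, and rate $H_t/\zeta$ at step $T_0+t$. The constant $\zeta\in[\frac12,1]$ is defined in Appendix B.1. The heads are trained throughout.

**Theorem 1 (Hidden curriculum).** *Let $n$ be sufficiently large and $8n/\epsilon^2\le N\le2^n$. Draw $N$ independent tasks from $\mathcal E(Q,h)$.*

1. *With probability at least $1-8me^{-n}$, the following holds. In every $(\tau/4)$-run of MTL, the iterates $\theta_{T_0},\dots,\theta_T$ form a $\tau$-run of gradient descent on $S_h$.*
2. *The pool can be coupled with a pool of $N$ independent tasks from $\mathcal E(Q,0)$ so that, with probability at least $1-2^{-n}$, their episode distributions are within $2^{-n}$ in total variation. The distributions of $K$ examples from a fresh task are also within $2^{-n}$.*

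**Remark** MTL therefore gets the full benefit of the hints, while an episodic learner could have generated its data from samples of $Q$ alone. Matching population moments would not prove this. The moments of a finite pool fluctuate by about $N^{-1/2}$, and polynomially many episodes reveal these fluctuations. Part 2 shows that the fluctuations are uninformative too.

*Proof Sketch.* The anchors drive the head to $\sigma a(\psi)v$, where $a$ has a dip of width about $1/M$ at zero. Its $M$-th Fourier coefficient is thus of order $1/M$. By (5), the product of $a(\psi)$ and the hint sign $\xi$ has mean proportional to $h_j$, and this product appears in the body gradient.

An episode almost never contains more than $n$ anchors, so it depends on $\psi$ only through frequencies up to $n$. A characteristic function argument shows that the pool's empirical coefficients at these frequencies have almost the same joint distribution for every $h$. ∎

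We apply the theorem to a target that is hard without hints and easy with them.

**Theorem 2 (Exponential separation).** *There is a constant $C$ such that the following holds for all large $n$ and all $K\ge2$. There are environments $\mathcal E_s$, $s\in\{0,1\}^n$, on $\mathbb R^{n+2}$, and a network consisting of one block (1) of width $n^3$, whose Gaussian initialization and learning rates do not depend on $s$. Draw $s$ uniformly, and draw $N=n^C$ independent tasks from $\mathcal E_s$.*

1. *With probability $1-o(1)$, every $n^{-C}$-run of MTL ends after $T\le Kn^{C}$ steps with a body whose one-shot rule (3) has error at most $0.04$. Inputs, labels, weights and learning rates are bounded by $\mathrm{poly}(n,K)$.*
2. *Let $K\le n/4$. For every episodic SQ learner making at most $2^{n/8}$ queries of tolerance $2^{-n/8}$, there is a valid oracle under which its error is at least $0.49$ with probability $1-2^{-\Omega(n)}$.*
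3. *Let $K$ be any polynomial in $n$, and assume LPN. Every polynomial-time episodic learner with a polynomial-time adaptation rule has expected error at least $0.49$ for large $n$.*

**Remark** This does not contradict the bound of Wang, Zhao and Li, which concerns the kernel regime and an inner loop that sees all the data of a task. The resource isolated here is task-specific state that survives between small episodes. Second-order derivatives do not compensate for losing it.

*Proof Sketch.* The target is a noisy parity and the hints encode $s$. One gradient step on (4) makes the active hidden units depend essentially only on $s\cdot z$. Training the next layer is then a convex problem. Theorem 1 transfers this success to MTL, and leaves the episodic learner with a parity problem that has no hints. ∎

Since $T$ is linear in $K$, the episode size in Proposition 1 has the optimal exponent.

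**Corollary 1.** *Assume LPN and fix $c\in(0,1)$. There are environments on which MTL reaches error $0.04$ in $T=\mathrm{poly}(n)$ steps, with probability $1-o(1)$. A polynomial-time episodic learner does the same with episodes of size $2T$. Every polynomial-time episodic learner with episodes of size at most $T^{1-c}$ has expected error at least $0.49$.*

### 4.4 Separation without a Learning-Rate Schedule

Theorem 2 uses layer-wise learning rates and rare inputs of large norm. Both can be removed by changing the network and using the hinge loss.

Let $\phi_\theta(z)=\prod_{j:z_j=1}\theta_j$ for $z\in\{0,1\}^n$. This is a gated network of depth $n$ and width one, with scalar heads. Clip every parameter to $[-1,1]$ after each update. On this box the hinge loss equals $1-yw\phi_\theta(z)$, and we differentiate that expression.

**Theorem 3.** *Let $2\le K\le n/4$. For each $s\in\{0,1\}^n$ there is a pool of $O(nK)$ tasks, with binary labels and a common input distribution, such that the following hold.*

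1. *From every initialization, and with any common step size $\eta\in(0,1]$, simultaneous projected gradient descent reaches $\phi_\theta=\chi_s$ in $O(n^2K^2/\eta)$ steps. It tolerates gradient errors of order $(nK)^{-2}$. Rule (3) then has zero error on the test tasks $y=\pm\chi_s(z)$ with uniform $z$.*
2. *For uniform $s$ and a uniform test sign, the lower bound in part 2 of Theorem 2 holds.*

## 5 Conclusion

Sharing an objective does not make MTL and episodic meta-learning computationally equivalent. Persistent heads let gradient descent use information that small episodes do not contain, and this can save an exponential amount of computation. For the squared loss, the advantage disappears when tasks share their inputs or when episodes are long enough to replay the training of a head.

Our environments are worst-case constructions, and we have not optimized their polynomial parameters. Whether the same mechanism contributes to the speedups measured on image benchmarks remains open.

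# Appendix

## Overview of the Appendix

Appendix A proves Proposition 1, and Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 1. Appendix D proves Theorem 3.

## A Proof of Proposition 1

Suppose that the learner has computed $\theta_0,\dots,\theta_t$. Write $\phi_l=\phi_{\theta_l}$ and $J_l=J_{\theta_l}$.

**Long episodes.** From $t$ examples of an episode, compute
$$\tilde w_0=0,\qquad \tilde w_{l+1}=\big(I-\eta\,\phi_l(x_l)\phi_l(x_l)^\top\big)\tilde w_l+\eta\,y_l\phi_l(x_l).$$
The matrix has norm at most one, so $\|\tilde w_t\|\le TB^2$. The update is affine and uses a fresh example. Hence, given the task $i$, the mean of $\tilde w_t$ is the head $w_i^t$ produced by exact updates along $\theta_0,\dots,\theta_{t-1}$.

Compute a second copy $\tilde w_t'$ from $t$ other examples, and take one more example $(x,y)$. These are independent given the task, so
$$\mathbb E\big[(\tilde w_t\cdot\phi_t(x)-y)\,J_t(x)^\top\tilde w_t'\big]=\frac1N\sum_i\nabla_\theta L_i(\theta_t,w_i^t).$$
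The integrand is polynomially bounded and uses $2t+1\le2T$ examples. Querying its coordinates gives the body gradient to accuracy $\tau$.

**Shared inputs.** Estimate $\Sigma_t=\mathbb E\,\phi_t(x)\phi_t(x)^\top$ by a matrix $\hat\Sigma_t$, projected so that $0\preceq\hat\Sigma_t\preceq I/\eta$. Define
$$G_0=0,\qquad G_{t+1}(x)=(I-\eta\hat\Sigma_t)G_t(x)+\eta\,\phi_t(x).$$
Then $\|G_t\|\le TB$. The heads $w_i^t=\mathbb E_{D_i}[y\,G_t(x)]$ obey (2) with gradient error $(\hat\Sigma_t-\Sigma_t)w_i^t$. Their average second moment is $C_t=\mathbb E[yy'G_t(x)G_t(x')^\top]$, where the two examples come from one episode. The body gradient equals
$$\mathbb E\big[J_t(x)^\top C_t\,\phi_t(x)\big]-\mathbb E\big[yy'J_t(x)^\top G_t(x')\big].$$
Each expectation involves at most two examples and a polynomially bounded function. Inverse-polynomial tolerance makes all gradient errors at most $\tau$. ∎

## B Proof of Theorem 1

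### B.1 The Response of a Head

In this subsection $\psi$ is uniform. Put
$$r(\psi)=\frac{u}{u+\kappa^2(1-u)}\in[0,1],\qquad \rho=\frac{1-\kappa}{1+\kappa}.$$
The Poisson kernel identity
$$\frac{\kappa}{u+\kappa^2(1-u)}=\frac{1-\rho^2}{1-2\rho\cos\psi+\rho^2}=1+2\sum_{k\ge1}\rho^k\cos k\psi$$
gives
$$r(\psi)=\frac1{1+\kappa}-\frac{2\kappa}{1-\kappa^2}\sum_{k\ge1}\rho^k\cos k\psi.$$

Define $b=\mathbb Er/\mathbb Er^2$ and $a=br$. Since $(\mathbb Er)^2\le\mathbb Er^2\le\mathbb Er$, we have $1\le b\le1+\kappa$. Moreover,
$$\zeta_0:=\mathbb Ea=\mathbb Ea^2\in\Big[\frac1{1+\kappa},1\Big],\qquad 
\gamma:=-\mathbb E[a\cos M\psi]=\frac{b\kappa\rho^M}{1-\kappa^2}\ge\frac1{9M}.\tag{7}$$
The last inequality uses $(\frac{M-1}{M+1})^M\ge\frac19$ for $M\ge2$. Finally, set $Y=2\zeta_0/\gamma\le18M$ and $\zeta=(1-\alpha)\zeta_0\in[\frac12,1]$.

### B.2 Training Dynamics of MTL

We use induction on the step. The hypothesis is that all heads have norm at most $3$, and that the body iterates after warm-up form a $\tau$-run on $S_h$. In particular, the bound $B$ applies to every body iterate so far.

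**The heads.** By (A), the anchors contribute
$$\alpha\Lambda^2\big(u+\kappa^2(1-u)\big)\,(w\cdot v-\sigma a)\,v$$
to the head gradient. With this term alone, the head after $t$ steps would be $\sigma a(1-\varrho^t)v$, where
$$\varrho=1-\alpha\big(u+\kappa^2(1-u)\big)\in[0,1-\alpha\kappa^2].$$

The other examples contribute a vector of norm at most $(3B+B)B$, and the gradient error is at most one. The anchor update is nonexpansive, so these terms displace the head by at most $5TB^2/\Lambda^2\le\epsilon$ in total. This preserves $\|w\|\le3$. By the choice of $T_0$,
$$\|w_i^t-\sigma_ia_iv\|\le2\epsilon\qquad(t\ge T_0).\tag{8}$$

**The body.** By (A), the anchors contribute nothing to the body gradient. Any other example contributes $(w\cdot\phi-\sigma y)J^\top w$, which is $7B^2$-Lipschitz in $w$ on $\|w\|\le3$. By (8), replacing each head with $\sigma_ia_iv$ changes the gradient by at most $14B^2\epsilon$.

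Write $\langle\cdot\rangle$ for the average over the pool, and $\mathbf 1_j$ for the indicator that a task has hint index $j$. After the replacement, the gradient is $1-\alpha$ times
$$(1-\beta)\,\mathbb E_Q\big[(\langle a^2\rangle f-\langle a\rangle y)\nabla f\big]+\beta\sum_j\big(\langle a^2\mathbf 1_j\rangle f(x_j)-Y\langle a\xi\mathbf 1_j\rangle\big)\nabla f(x_j).\tag{9}$$

Averaging (5) over $\xi$ shows that $\psi$ is uniform given $j$. By (5) and (7), the averages $\langle a^2\rangle$, $\langle a\rangle$, $\langle a^2\mathbf 1_j\rangle$ and $\langle a\xi\mathbf 1_j\rangle$ therefore have means
$$\zeta_0,\qquad\zeta_0,\qquad\frac{\zeta_0}m,\qquad\frac{\gamma h_j}{2m}.$$
Substituting these means gives exactly $\zeta\nabla S_h$ for the body gradient.

Each of the $2m+2$ averages has terms in an interval of length at most $4$. By Hoeffding's inequality, all are within $\epsilon$ of their means, except with probability
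$$2(2m+2)e^{-N\epsilon^2/8}\le8me^{-n}.$$
This event does not depend on $\theta$. Each average multiplies a vector of norm at most $B^2$ in (9).

The perturbed MTL gradient thus differs from $\zeta\nabla S_h$ by at most
$$14B^2\epsilon+4mB^2\epsilon+\tau/4\le\tau/2.$$
Dividing by $\zeta\ge\frac12$ completes the induction and proves part 1.

### B.3 Fourier Statistics of a Random Pool

**Lemma 1.** *Let $n$ be large, $n^7/8\le N'\le2^n$ and $|\lambda|\le\frac12$. Draw $N'$ independent angles with density $1+\lambda\cos M\psi$, and set*
$$Z=\sum_{i=1}^{N'}(\cos\psi_i,\cos2\psi_i,\dots,\cos n\psi_i).$$
*Define $Z'$ in the same way from uniform angles. The two samples can be coupled so that $\|Z-Z'\|_\infty\le2^{-3n}$ with probability at least $1-e^{-n^2}$.*

*Proof.* For $t\in\mathbb R^n$, put $P(\psi)=\sum_kt_k\cos k\psi$. One summand of $Z$ has characteristic function
$$F_\lambda(t)=\frac1{2\pi}\int_0^{2\pi}(1+\lambda\cos M\psi)\,e^{\mathrm iP(\psi)}\,d\psi.$$

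*Case $\|t\|_1\le1$.* On the strip $|\operatorname{Im}\psi|\le1/n$ we have $|P|\le\cosh1<2$. Shifting the contour bounds the Fourier coefficients of $e^{\mathrm iP}$ at frequencies $\pm M$ by $e^{2-M/n}$. Thus $|F_\lambda(t)-F_0(t)|\le e^{2-10n^2}$.

*Case $\|t\|_1>1$.* By Parseval's identity,
$$D:=\max|P'|\ge\|t\|_2/\sqrt2\ge(2n)^{-1/2}.$$
Bernstein's inequality for trigonometric polynomials of degree $n$ gives $|P''|\le nD$. So $D/2\le|P'|\le D$ on an interval of length $1/n$ centred at a maximizer of $|P'|$.

The map $P$ sends this interval monotonically onto an interval of length $\ell\ge D/(2n)\ge(2n)^{-3/2}$. The distribution of $P(\psi)$ has density at least $1/(4\pi D)$ there. It therefore contains the uniform distribution on that interval as a mixture component of weight at least $1/(8\pi n)$.

For $U$ uniform on an interval of length $\ell$,
$$|\mathbb Ee^{\mathrm iU}|=\frac{|\sin(\ell/2)|}{\ell/2}\le1-\Omega(\min\{1,\ell^2\}).$$
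Hence $|F_\lambda(t)|\le1-\Omega(n^{-4})$, and the same holds for $F_0$.

Combining the two cases, for large $n$,
$$\sup_t\big|F_\lambda(t)^{N'}-F_0(t)^{N'}\big|\le\max\big\{2^ne^{2-10n^2},\,2e^{-\Omega(n^3)}\big\}\le e^{-9n^2}.$$

Add to $Z$ and $Z'$ independent Gaussian vectors $G$ and $G'$ with standard deviation $2^{-4n}$ per coordinate. By Fourier inversion, the densities of $Z+G$ and $Z'+G'$ differ pointwise by at most $2^{4n^2}e^{-9n^2}$.

Each Gaussian vector has $\ell_\infty$ norm at most $2^{-3n-1}$, except with probability $2n\exp(-2^{2n-3})$. In that case the sums lie in a fixed cube of volume $2^{n^2+2n}$. Their total variation distance is therefore at most $e^{-5n^2}$.

Couple the two sums maximally. Then sample the angles and Gaussian vectors from their conditional distributions given the sums. If the sums agree and both Gaussian vectors are small, then $\|Z-Z'\|_\infty\le2^{-3n}$. ∎

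### B.4 Episodes Hide the Hint Labels

Call $(\sigma,\xi,j)$ the *type* of a task. The $4m$ types are uniform in both environments, so we give the two pools the same types.

By (6), $N\ge mn^7$. By the Chernoff bound, every type occurs at least $N/(8m)\ge n^7/8$ times, except with probability $4me^{-n^7/32}$. Apply Lemma 1 separately to each type, and use $4m\le N\le2^n$. With probability at least $1-2^{-n}$, the statistics $Z$ of every type agree to within $2^{-3n}$.

The set of anchor positions in an episode is independent of the task. Its size $A$ satisfies
$$\Pr(A>n)\le(K\alpha)^{n+1}\le100^{-n}.$$
Fix a set of positions with $A\le n$. Given the type and the pattern of strong and weak anchors, the distribution of the episode does not depend on the pool. A given type and a given pattern with $l$ strong anchors have probability
$$\frac1N\sum_{i\text{ of that type}}u_i^l(1-u_i)^{A-l}.$$

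Since $u=(1-\cos\psi)/2$, each summand is a cosine polynomial of degree at most $n$. The absolute values of its coefficients sum to at most one. So this probability differs between the pools by at most $2^{-3n}/N$. Summing over types and patterns bounds the total variation distance by
$$100^{-n}+4m\,2^n\,2^{-3n}/N\le2^{-n}.$$

For a fresh task, these cosine polynomials are orthogonal to $\cos M\psi$. The two distributions then agree exactly on $\{A\le n\}$. This proves part 2. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 Learning a Parity with Hints

Let $d=n+2$ and $v=-e_1$, and set
$$\beta=10^{-4},\qquad\delta=n^{-7},\qquad\nu=n^{-27},\qquad\tau=n^{-48}.$$
Encode $z\in\{0,1\}^n$ as $x(z)=(0,1,\delta z)$. Under $Q_s$, the vector $z$ is uniform and $y=5\chi_s(z)$, with the sign flipped with probability $0.01$. Thus $\mathbb E[y\mid z]=4.9\chi_s(z)$.

There are $m=n+1$ hints. The input $x(e_j)$ has label $s_j/n$. The input $x(0)$ has label $-|s|/n$, where $|s|$ is the Hamming weight. Consequently,
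$$\sum_jh_jx_j=(0,0,\delta s/n).\tag{10}$$

Use one block (1) of width $n^3$. Initialize $W$ with independent $\mathcal N(0,1)$ entries and $V$ with independent $\mathcal N(0,\nu^2)$ entries. Take one step on $W$ with rate $\eta_W=n/(\beta\nu\delta^2)$. Then take $n^9$ steps on $V$ with rate $\eta_V=1/(9n^5)$.

**Lemma 2.** *With probability $1-o(1)$ over the initialization, the following holds for every $s$ with $|s|\ge2$ and every $\tau$-run on $S_h$. All weights stay bounded by a fixed polynomial in $n$. At the end,*
$$\mathbb E_z\big(f(x(z))-4.9\chi_s(z)\big)^2\le0.004,\qquad\max_z\|\phi(x(z))-f(x(z))v-x(z)\|=o(1).$$

*Proof.* Put $c=V^\top v$. Initially $c=\nu g$ with $g$ standard Gaussian. On the inputs $x(z)$ we have $f=c\cdot\Phi$, where $\Phi(x)=\mathrm{ReLU}(Wx)$. Let $p_r=W_{r2}$ be the initial weight of unit $r$ on the constant coordinate.

**Initialization.** With probability $1-o(1)$, the following hold:

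- All entries of $W$ and $V/\nu$ are at most $n$ in absolute value.
- Every unit has $|p_r|\ge n^{-4}$.
- For each $k\in\{0,\dots,n\}$, some unit $r(k)$ has $g_{r(k)}\in[-2,-1]$ and $(n+1)p_{r(k)}/|g_{r(k)}|=k+\vartheta_k$ with $\vartheta_k\in[\frac23,1]$.

The first two follow from union bounds. For the third, each of the $n^3$ units qualifies for a given $k$ independently, with probability $\Omega(1/n)$.

**The first step.** Initially $|W_r\cdot x(z)-p_r|\le n^{-5}$. So unit $r$ is active on all inputs $x(z)$ if $p_r>0$, and on none otherwise. The gradient in $W_r$ is
$$\nu g_r\mathbf 1[p_r>0]\Big(\mathbb E[f(x)x]-(1-\beta)\,\mathbb E_{Q_s}[yx]-\frac\beta m\sum_jh_jx_j\Big),$$
where the first expectation is over the mixture of target and hint inputs.

The middle term vanishes because $|s|\ge2$. Also $|f|\le2\nu n^5$ and $\|x\|\le2$. The first term and the gradient error therefore change a pre-activation by at most
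$$\eta_W(8\nu^2n^6+2\tau)=10n^{-6}/\beta.$$
By (10), for large $n$ the updated weights satisfy
$$\Big|W_r\cdot x(z)-p_r-\mathbf 1[p_r>0]\,\frac{g_r\,(s\cdot z)}{n+1}\Big|\le2n^{-5}.\tag{11}$$
Here $s\cdot z$ is the integer inner product. In particular $\|\Phi\|^2\le9n^5$.

**A comparator.** Let $F(t)=4.9(-1)^t$ for $0\le t\le n$, and $F(t)=0$ for $t>n$. We seek coefficients with
$$F(t)=\sum_{k=0}^n\lambda_k\,\mathrm{ReLU}(k+\vartheta_k-t)\qquad(t=0,1,2,\dots).$$
Both sides vanish for $t>n$, so it suffices to match second differences. With $\lambda_{n+1}=0$, this requires
$$\vartheta_t\lambda_t+(1-\vartheta_{t+1})\lambda_{t+1}=F(t)-2F(t+1)+F(t+2)\qquad(0\le t\le n).$$
Solving backwards gives $|\lambda_t|\le30+|\lambda_{t+1}|/2\le60$.

Set $c^*_{r(k)}=(n+1)\lambda_k/|g_{r(k)}|$, and set the other coordinates of $c^*$ to zero. Then $\|c^*\|_1=O(n^2)$ and $\|c^*\|^2=O(n^3)$. By (11), uniformly in $z$,
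$$c^*\cdot\Phi(x(z))=4.9\chi_s(z)+O(n^{-3}).$$

**The convex phase.** As a function of $c$, the loss $S_h$ is a nonnegative convex quadratic with smoothness at most $1/\eta_V$. Exact gradient descent decreases it and satisfies
$$\|c_{t+1}-c^*\|^2\le\|c_t-c^*\|^2+2\eta_V\big(S_h(c^*)-S_h(c_{t+1})\big).$$
Summing shows that $\|c_t\|=O(n^2)$ throughout, and that the final loss is at most $S_h(c^*)+O(1/n)$.

The hint term of $S_h(c^*)$ is at most $18\beta$. Subtracting the label variance from both losses gives
$$\mathbb E(f-4.9\chi_s)^2\le\frac{36\beta}{1-\beta}+o(1).$$

The update is nonexpansive, so gradient errors move $c$ by at most $n^4\tau$. This changes $f$ by $o(1)$ uniformly. The matrix $(I-vv^\top)V$ has zero true gradient, so its norm stays $O(\nu n^3+n^4\tau)$. Both claims follow. ∎

### C.2 The Guarantee for MTL

Let $\mathcal E_s=\mathcal E(Q_s,h)$ with the hints above. By Lemma 2, we can take $B$ in (6) to be a fixed polynomial in $n$. Then $N=n^C$ satisfies the hypothesis of Theorem 1 for a large constant $C$. Also $T=O(Kn^6\log n)+n^9+1$, and we can take $\Lambda=\mathrm{poly}(n,K)$. None of these choices depends on $s$.

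A uniform $s$ has $|s|\ge2$ with probability $1-o(1)$. By part 1 of Theorem 1, the final MTL body then satisfies the conclusion of Lemma 2.

Call $z$ *good* if $|f(x(z))-4.9\chi_s(z)|\le2$. By Markov's inequality, $z$ fails to be good with probability at most $0.001$. For good $z$ and $z'$,
$$\phi(x(z))\cdot\phi(x(z'))=f(x(z))f(x(z'))+1+o(1).$$
The first term has sign $\chi_s(z)\chi_s(z')$ and magnitude at least $2.9^2$.

So (3) is correct whenever the support and query are good target examples with unflipped labels. Its error is at most
$$2(\alpha+\beta+0.01+0.001)<0.04.$$
This proves part 1.

### C.3 Lower Bounds for Episodic Learners

**Lemma 3.** *For $s\in\{0,1\}^n$, let $P_s$ be an episode distribution of the following form.*

- *A set $I\subseteq[K]$ of target positions and the examples outside $I$ are drawn from a distribution that does not depend on $s$.*
- *A sign $\sigma$ is drawn. Its distribution may depend on $s$ and on the preceding draws.*
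- *Each position $l\in I$ gets an independent uniform $z_l$ and a label of fixed magnitude with sign $\sigma\chi_s(z_l)$. These signs are flipped independently with a fixed probability.*

*Let $P_*$ be the same distribution with independent uniform label signs on $I$. Then every query $q$ satisfies*
$$\sum_s\big(\mathbb E_{P_s}q-\mathbb E_{P_*}q\big)^2\le2^K.$$

*Proof.* Condition on $I$ and on the examples outside it. For nonempty $U\subseteq I$, put
$$e_{s,U}=\prod_{l\in U}\operatorname{sign}(y_l)\,\chi_s(z_l).$$
These functions are orthonormal under $P_*$. The density of $P_s$ relative to $P_*$ is $1+\sum_Uc_{s,U}\,e_{s,U}$ with $|c_{s,U}|\le1$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_s\Big(\sum_Uc_{s,U}\langle q,e_{s,U}\rangle\Big)^2\le2^K\sum_{s,U}\langle q,e_{s,U}\rangle^2\le2^K.$$
Jensen's inequality removes the conditioning. ∎

**Statistical queries.** Couple the real pool with a pool from $\mathcal E(Q_s,0)$, using part 2 of Theorem 1. Call the latter the null pool. Its task parameters are independent of $s$. Given these parameters, its episode distribution has the form in Lemma 3.

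Fix the null parameters and the learner's randomness, and answer every query $q$ with $\mathbb E_{P_*}q$. The resulting queries and adaptation rule do not depend on $s$.

Treat the rule's error on a test episode as one more query, now for a fresh task from $\mathcal E(Q_s,0)$. Under the corresponding $P_*$, a target query label is independent of everything the rule sees. So its error there is at least
$$\tfrac12(1-\alpha)(1-\beta)>0.497.$$

By Lemma 3, the fraction of $s$ for which some query deviates from its $P_*$ value by more than $\frac12\,2^{-n/8}$ is at most
$$(2^{n/8}+1)\cdot4\cdot2^{n/4}\cdot2^{K-n}\le8\cdot2^{-3n/8}.$$
For every other $s$, if the coupling succeeds, all answers are valid for the real pool. By the last sentence of Theorem 1, the error on $\mathcal E_s$ is then at least $0.497-2^{-\Omega(n)}$.

The oracle that gives these answers when they are valid, and exact answers otherwise, proves part 2.

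**Polynomial-time learners.** Suppose that a learner using $E=\mathrm{poly}(n)$ episodes has expected error below $0.49$. By Theorem 1, replacing $\mathcal E_s$ with $\mathcal E(Q_s,0)$ changes this error by at most $(E+2)2^{-n}$.

Given LPN samples, we can simulate the latter experiment without knowing $s$. Draw the null pool and a test task, sampling real parameters to exponential precision. Use a fresh LPN sample for each target example. Then run the learner and check its test prediction.

If the supplied labels are uniform, the prediction is wrong with probability more than $0.497$. This distinguishes the two cases with constant advantage, contradicting LPN. Part 3 follows. ∎

### C.4 Proof of Corollary 1

Apply Theorem 2 with $K=n^{\lceil C/c\rceil}$. Then $T\le K^{1+c}$, so $T^{1-c}\le K$. Part 3 gives the lower bound, since a learner may discard examples.

In this environment, all runs in question satisfy $\|\phi_\theta(x)\|\le\Lambda$, and $\eta=\Lambda^{-2}$. Labels and Jacobians are polynomially bounded. Proposition 1 therefore reproduces a successful MTL run from episodes of size $2T$. Its queries can be estimated from polynomially many episodes. ∎

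## D Proof of Theorem 3

**The pool.** In this appendix, choose $M\equiv1\pmod4$ with $K<M\le K+4$. There are $N=2Mn$ tasks, indexed by $j\in[n]$ and $l\in\mathbb Z_{2M}$. Put $a_l=\cos(\pi l/M)$ and $\sigma_l=\operatorname{sign}a_l$. Then
$$|a_l|\ge\frac1M,\qquad\sum_l(-1)^l\sigma_l=2,\qquad\sum_l(-1)^la_l^k=0\quad(0\le k<M).\tag{12}$$

The first claim follows from $|a_l|\ge\sin(\pi/2M)$. For the second, the indices $|l|\le(M-1)/2$ contribute $1$, and shifting by $M$ reverses both signs. For the third, $a_l^k$ has only frequencies of magnitude below $M$, while $(-1)^l$ has frequency $M$.

With probability $0.99$, task $(j,l)$ draws a uniform $z$ with label $\sigma_l\chi_s(z)$. Otherwise it draws $z$ uniformly from $\{0,e_1,\dots,e_n\}$ and a label in $\{\pm1\}$. This label has mean $a_l$ at $0$, mean $(-1)^{l+s_j}/(2M)$ at $e_j$, and mean zero at the other points.

**Training dynamics.** Put $\mu_k=(-1)^{s_k}\theta_k$, $p=0.01/(n+1)$ and $\gamma=p/(2M)$. The loss of task $(j,l)$ is $1-wR_{j,l}$, where
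$$R_{j,l}=0.99\,\sigma_l\prod_k\frac{1+\mu_k}2+p\,a_l+\gamma(-1)^l\mu_j.$$
Allow gradient errors up to $\gamma/N$.

By (12), $\sigma_lR_{j,l}\ge\gamma$ everywhere on the box. So each step raises $\sigma_lw_{j,l}$ by at least $\eta\gamma/2$ until it reaches $1$, where it stays. This takes at most $\lceil4/(\eta\gamma)\rceil$ steps.

From then on, the negative derivative of the average loss in $\mu_j$ is
$$\frac{0.99}2\prod_{k\ne j}\frac{1+\mu_k}2+\frac\gamma N\sum_l(-1)^l\sigma_l\ \ge\ \frac{2\gamma}N.$$
Every $\mu_j$ therefore reaches $1$ within $\lceil2N/(\eta\gamma)\rceil$ further steps and stays there. Then $\phi_\theta=\chi_s$, which proves part 1.

**The lower bound.** Fix the non-target positions and their inputs. The joint distribution of their binary labels is determined by the means of products of labels. For task $(j,l)$, each such mean is either zero or
$$a_l^k\Big(\frac{(-1)^{l+s_j}}{2M}\Big)^{k'}\qquad\text{with }k+k'\le K.$$
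If $k'$ is even, this does not depend on $s$. If $k'$ is odd, its average over $l$ is zero by (12).

So the non-target examples have a distribution independent of $s$, and Lemma 3 applies to training episodes. It also applies to test episodes, with $I=[K]$. The statistical query argument of Appendix C.3, with no coupling needed, proves part 2. ∎
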